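# On Learning Faster than 1/n with Privileged Information and Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Pechyony and Vapnik showed that a good correcting space lets Privileged ERM learn at the rate $1/n$, and asked whether a faster rate is possible. We answer this question for bounded, Lipschitz, strongly convex losses on $\mathbb R^d$. Their variance condition is the case $q=2$ of a moment condition of order $q\in[1,2]$. When the correcting space has finite VC-dimension and can mimic the losses of the best decision function, this condition gives Privileged ERM the rate $n^{-4/(2+q)}$, up to logarithms. No learner can improve the exponent, which reaches $4/3$. For correcting spaces of finite size $N\ge4^d$ with moment constant $D\ge24$, we determine the minimax risk up to absolute constants. We do the same for a teacher who reports the optimal losses with a known accuracy. Exact reports give the rate $d/n^2$ for $d\le n$, while the worst solution of OracleERM has the rate $d^{3/2}/n^2$.

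## 1 Introduction

In learning with privileged information, a training example $z=(x,x^*,y)$ contains a part $x^*$ that is supplied by a teacher and is absent at test time. Pechyony and Vapnik [11] use $x^*$ to predict the losses of the best decision function, and show that this can improve the learning rate from $1/\sqrt n$ to $1/n$. They leave open whether the improvement can go further, and what happens when the teacher is not fully trusted. We study the question "*How fast can one learn from such a teacher?*"

We identify decision functions with the points $w$ of a compact convex set $\mathcal H\subset\mathbb R^d$ with nonempty interior. The loss $\ell_w(z)\in[0,1]$ depends on $(x,y)$. A correcting function $\phi\in\Phi$ has a loss $\ell_\phi(z)\in[0,1]$ that depends on $(x^*,y)$. We write $P$ for the expectation over $z$, $P_n$ for the average over $n$ i.i.d. training examples, and $w^*$ for the minimizer of $R(w)=P\ell_w$.

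Throughout, we set the constant $C$ of [11] to $2$. Then *Privileged ERM* is

$$\min_{w\in\mathcal H,\ \phi\in\Phi}\ P_n\big(\ell_w+|\ell_w-\ell_\phi|\big).\tag{1}$$

To pass $1/n$ we must restrict the loss. Indeed, with the 0/1 loss and noiseless labels the optimal losses are known to be zero, and yet the minimax rate is $1/n$ [4]. We use the following assumption, which does not require smoothness.

**Assumption 1.1** *For every $z$, the function $w\mapsto\ell_w(z)$ is 1-Lipschitz and 1-strongly convex.*

Without a teacher, the minimax rate under this assumption is again $1/n$. For the teacher, we consider the excess loss in (1):

$$g_{w,\phi}=f_w+m_{w,\phi},\qquad f_w=\ell_w-\ell_{w^*},\qquad m_{w,\phi}=|\ell_w-\ell_\phi|.$$

**Definition 1.2** *Let $1\le q\le2$ and $D\ge1$. The space $\Phi$ is $(q,D)$-good if some $\overline\phi\in\Phi$ has $\ell_{\overline\phi}=\ell_{w^*}$ almost surely, and*

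$$P|g_{w,\phi}|^q\le D\cdot Pg_{w,\phi}\qquad\text{for all }w\in\mathcal H,\ \phi\in\Phi.\tag{2}$$

The first requirement is Assumption 1.3 of [11]. For $q=2$, the second is their condition (14), with the second moment in place of the variance. For 0/1 losses, as in their example, all values of $q$ give the same condition up to a factor of 2 in $D$. Under Assumption 1.1, the value of $q$ determines the rate.

We prove the following results under Assumption 1.1.

1. **A good correcting space.** For $(q,D)$-good spaces of size $N\ge4^d$ with $D\ge24$, the minimax excess risk is, up to absolute constants,
$$r_\Phi=\min\left\{\frac1n,\ d\left(\frac{D\ln N}{d\,n^2}\right)^{2/(2+q)}\right\}$$
(Theorems 4.4 and 5.3). Thus the condition of [11] gives exactly $1/n$, and its first-moment version gives $n^{-4/3}$. Privileged ERM itself attains these exponents, up to logarithms, whenever the correcting losses have finite VC-dimension (Theorem 4.5).

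2. **An inaccurate teacher.** Suppose that each example carries a *hint* $\xi\in\mathbb R$ with $\|\xi-\ell_{w^*}\|_{L_p(P)}\le\epsilon$, where $1\le p\le\infty$. With $q=\min(p,2)$, the minimax excess risk is of order
$$r_\epsilon=\min\left\{\frac1n,\ \frac d{n^2}+d\left(\frac{\epsilon^q}{d\,n}\right)^{2/(2+q)}\right\}$$
(Theorems 4.3 and 5.2). For a uniform tolerance $\epsilon$ this is $\min\{1/n,\ d/n^2+\epsilon\sqrt{d/n}\}$.

3. **OracleERM.** For $d\le n$, the worst solution of the OracleERM of [11] has worst-case excess risk of order $d^{3/2}/n^2$ (Theorem 6.1). This is $\sqrt d$ times the minimax risk.

Sections 2 and 3 contain the preliminaries. Section 4 proves the upper bounds and Section 5 constructs the examples that match them. Section 6 treats OracleERM.

**Previous work**

Vapnik and Vashist [15] introduced the oracle that reveals the optimal losses. Their bounds, those of [11], and the multi-view bounds of Wang [16] decrease at best as $1/n$. Sharoni and Sabato [13] studied Privileged ERM with 0/1 losses and corrected the VC-dimension formula of [11], which we do not use. The same oracle underlies the idealized stochastic Polyak method, for which Gower et al. [7] give the rate $1/n$ in the strongly convex case. Zhang, Yang and Jin [17] obtain $1/n^2$ without a teacher, but they need smooth losses and a minimal risk of order $1/n$. Hayakawa [8] showed that the convex hull of $n$ bounded random vectors comes within $O(d/n)$ of their mean with high probability. A by-product of Section 6 is the bound $O(\sqrt d/n)$ in root mean square.

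Our optimal learner is the mean of a Gibbs distribution. Gopi, Lee and Liu [6] bounded the risk of such distributions by a stability term of order $1/n$ plus a temperature term. We follow this outline, but use the hints to cancel the stability term. The idea of cancelling a variance with a second-order term in the loss is familiar from aggregation [1]. Our lower bounds use Assouad's method [14], and Section 6 adapts a construction of Feldman [5].

## 2 Definitions

From now on Assumption 1.1 holds. A *learner* is any map, possibly randomized, from training sets to $\mathcal H$. It knows $\mathcal H$, $\Phi$, the losses, and the parameters $(q,D)$ or $(p,\epsilon)$, but not the distribution. The letter $K$ denotes an absolute constant that may change from line to line. We write $\mathrm E$ for the expectation over the training set and make the usual measurability assumptions.

The upper bounds hold for every loss that satisfies Assumption 1.1. The minimax lower bounds hold already for the scaled SVM objective

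$$\ell_w(z)=\left[\tfrac12-y\,w\cdot x\right]_++\tfrac12\|w\|^2,\qquad\|w\|,\|x\|\le\tfrac12,\quad y=\pm1.\tag{3}$$

On this domain the expression in brackets is always positive.

Let $\mathcal E(w)=Pf_w$ be the excess risk. By Assumption 1.1,

$$|f_w|\le\|w-w^*\|\le\sqrt{2\mathcal E(w)}.\tag{4}$$

We omit subscripts when they are clear. Since $Pf\ge0$, we always have $Pm\le Pg$.

**Lemma 2.1** *For all $(w,\phi)$ we have $Pg^2\le4Pg$. If $\Phi$ is $(q,D)$-good, then $P|f_w|^q$ and $P|\ell_\phi-\ell_{w^*}|^q$ are both at most $10D\cdot Pg_{w,\phi}$.*

**Proof** By (4), $Pg^2\le2Pf^2+2Pm^2\le4Pf+2Pm\le4Pg$. Both $|f_w|$ and $|\ell_\phi-\ell_{w^*}|$ are at most $|g|+2m$, and $(|g|+2m)^q\le2|g|^q+8m$. ∎

The range $1\le q\le2$ loses nothing. For $q\ge2$, condition (2) holds automatically for some $D$, by Lemma 2.1 and $|g|\le2$. For $q<1$ it never holds: the function $g_{w,\overline\phi}=2[f_w]_+$ has positive mean for $w\ne w^*$ and tends to zero uniformly as $w\to w^*$. A simple sufficient condition for (2) with $q=1$ is that $Pg_{w,\phi}\ge2/D$ for all $w$ and all $\phi\ne\overline\phi$.

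**Lemma 2.2** *Let $\psi:\mathbb R\to\mathbb R$ be convex with all slopes in $[1/2,3/2]$, and let $\xi\in\mathbb R$. Then $w\mapsto\psi(\ell_w(z)-\xi)$ is $3/2$-Lipschitz and $1/2$-strongly convex.*

**Proof** The Lipschitz bound is immediate. The function $\psi(t)-t/2$ is convex and nondecreasing, so its composition with a convex function is convex. The remaining part, $(\ell_w-\xi)/2$, is $1/2$-strongly convex. ∎

## 3 Review of existing bounds

We use three known results.

**Theorem 3.1 ([12])** *If a loss is $L$-Lipschitz and $\lambda$-strongly convex in $w$, then its empirical minimizer over $\mathcal H$ has expected excess risk at most $4L^2/(\lambda n)$.*

**Theorem 3.2** *Let $U$ be continuous and convex on $\mathcal H$, and let $\mu$ have density proportional to $e^{-U}$ on $\mathcal H$.*

*(a) ([3, 9]) $\mathrm E_\mu U\le\min_{\mathcal H}U+d$.*

*(b) ([2]) If $U$ is $\sigma^{-2}$-strongly convex, then $\mathrm{Var}_\mu F\le\sigma^2\,\mathrm E_\mu\|\nabla F\|^2$ for every Lipschitz $F$.*

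As in [11], the VC-dimension of a class of real-valued functions is its pseudo-dimension. It does not increase when we add a fixed function, change sign, or take positive parts.

**Theorem 3.3 ([10])** *Let $\mathcal G$ be a class of $[0,1]$-valued functions of VC-dimension at most $V$, where $V\ge1$. For $n\ge2$ and $t>0$, with probability at least $1-e^{-t}$, every $G\in\mathcal G$ satisfies $PG\le2P_nG+K(V\ln n+t)/n$.*

## 4 Upper Risk Bounds

### 4.1 Learning from hints

We first strengthen Theorem 3.2(b) for functions that are usually close to zero. Let $c(t)=\min(t^2,\sigma^2)$.

**Lemma 4.1** *In the setting of Theorem 3.2(b), every 1-Lipschitz $F$ satisfies $\mathrm{Var}_\mu F\le4\,\mathrm E_\mu c(F)$.*

**Proof** Let $A(t)=\int_0^t\min(1,|u|/\sigma)\,du$. Theorem 3.2(b) gives $\mathrm{Var}_\mu A(F)\le\mathrm E_\mu c(F)$. Since $|t-A(t)|\le\min(|t|,\sigma)$, we also have $\mathrm{Var}_\mu(F-A(F))\le\mathrm E_\mu c(F)$. Now add the two standard deviations. ∎

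Suppose that each example carries an integrable hint $\xi$. Fix $\sigma\ge80/n$ and put $\beta=2/(n\sigma^2)$, so that $\beta\sigma\le1/40$. Define

$$\rho(t)=10\beta\cdot\begin{cases}t^2,&|t|\le\sigma,\\ 2\sigma|t|-\sigma^2,&|t|>\sigma,\end{cases}\qquad\psi(t)=t+\rho(t).$$

The function $\rho$ is convex and $|\rho'|\le20\beta\sigma\le1/2$, so Lemma 2.2 applies to $\psi$. Let $F_i(w)=\ell_w(z_i)-\xi_i$. Our learner returns the mean $\overline w$ of the distribution on $\mathcal H$ with density

$$\mu_0(w)\propto\exp\Big(-\beta\sum_{i=1}^n\psi(F_i(w))\Big).$$

To analyze it, draw one more example and write $F=F_{n+1}$. For $t\in[0,1]$ let $\mu_t\propto\mu_0\,e^{-t\beta\psi(F)}$, and let $\langle\cdot\rangle_t$ denote the average under $\mu_t$. For bounded $G$,

$$\frac d{dt}\langle G\rangle_t=-\beta\,\mathrm{Cov}_{\mu_t}(G,\psi(F)).\tag{5}$$

By Lemma 2.2, the potential of each $\mu_t$ is strongly convex with parameter $\beta n/2=\sigma^{-2}$. Put $\kappa(t)=\langle c(F)\rangle_t$. Since $\psi$ is $3/2$-Lipschitz, Lemma 4.1 gives

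$$\mathrm{Var}_{\mu_t}\psi(F)\le\tfrac94\mathrm{Var}_{\mu_t}F\le9\kappa(t).$$

Also $\mathrm{Var}_{\mu_t}c(F)\le\sigma^2\kappa(t)$. By (5) and the Cauchy–Schwarz inequality, $\kappa'\le3\beta\sigma\kappa$. Hence $\kappa(t)\le e^{3/40}\kappa(0)\le\frac{10}9\kappa(0)$. Using (5) again,

$$\langle\psi(F)\rangle_0-\langle\psi(F)\rangle_1=\beta\int_0^1\mathrm{Var}_{\mu_t}\psi(F)\,dt\le10\beta\kappa(0)\le\langle\rho(F)\rangle_0.$$

Since $\psi(F)=F+\rho(F)$, this says that

$$\langle F\rangle_0\le\langle\psi(F)\rangle_1.\tag{6}$$

So the penalty $\rho$ pays for the entire difference between a test example and a training example.

We now take expectations in (6). The new example is independent of $\mu_0$ and $R$ is convex, so the left side has expectation at least $\mathrm ER(\overline w)-P\xi$. The distribution $\mu_1$ is symmetric in the $n+1$ examples, so on the right side we may replace $\psi(F)$ by the average of all the $\psi(F_i)$. Theorem 3.2(a) and the inequality $d/(\beta(n+1))\le d\sigma^2/2$ then give

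$$\mathrm ER(\overline w)-P\xi\le\mathrm E\min_{w\in\mathcal H}\frac1{n+1}\sum_{i=1}^{n+1}\psi(F_i(w))+\frac{d\sigma^2}2.\tag{7}$$

Choosing $w=w^*$ bounds the first term on the right by $R(w^*)-P\xi+P\rho(\ell_{w^*}-\xi)$. Finally, for $1\le q\le2$,

$$\rho(t)\le\frac{40}n\min\left(\frac{t^2}{\sigma^2},\frac{|t|}\sigma\right)\le\frac{40|t|^q}{n\sigma^q}.$$

We have proved the following bound.

**Theorem 4.2** *For every $\sigma\ge80/n$ and $1\le q\le2$,*

$$\mathrm E\,\mathcal E(\overline w)\le\frac{d\sigma^2}2+\frac{40\,P|\xi-\ell_{w^*}|^q}{n\sigma^q}.\tag{8}$$

**Theorem 4.3** *For every $p\in[1,\infty]$ and $\epsilon\ge0$, there is a learner with expected excess risk at most $Kr_\epsilon$ whenever $\|\xi-\ell_{w^*}\|_{L_p(P)}\le\epsilon$.*

**Proof** With $q=\min(p,2)$ we have $P|\xi-\ell_{w^*}|^q\le\epsilon^q$. Take

$$\sigma=\max\left\{80/n,\ (\epsilon^q/(dn))^{1/(2+q)}\right\}.$$

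Then (8) is at most $41d\sigma^2$. If this exceeds $4/n$, use the regular ERM and Theorem 3.1 instead. ∎

### 4.2 Learning the correcting function

**Theorem 4.4** *Let $|\Phi|=N\ge4^d$, $1\le q\le2$ and $D\ge1$. There is a learner with expected excess risk at most $Kr_\Phi$ whenever $\Phi$ is $(q,D)$-good.*

**Proof** If $r_\Phi=1/n$ or $n<3$, the regular ERM suffices. Otherwise take three disjoint parts of the training set, each of size $\nu=\lfloor n/3\rfloor$.

On the first part, compute for each $\phi$ the empirical minimizer $w_\phi$ of $\ell_w+\frac12|\ell_w-\ell_\phi|$. Write $g_\phi=g_{w_\phi,\phi}$. For $\phi=\overline\phi$, the expectation of this loss is minimized at $w^*$. Lemma 2.2 and Theorem 3.1 give $\mathrm EP(f+m/2)\le18/\nu$ for the pair $(w_{\overline\phi},\overline\phi)$. Therefore $\mathrm EPg_{\overline\phi}\le36/\nu$.

On the second part, with empirical average $P'$, solve (1) over the $N$ pairs $(w_\phi,\phi)$. The solution $\widehat\phi$ minimizes $P'g_\phi$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, Lemma 2.1 gives $Pe^{-g/8}\le e^{-Pg/16}$. Thus, conditionally on the first part,

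$$\mathrm E\exp\left(\tfrac\nu{16}(Pg_\phi-2P'g_\phi)\right)\le1\qquad\text{for every }\phi.$$

Summing over $\phi$ and applying Jensen's inequality, we obtain

$$\mathrm EPg_{\widehat\phi}\le\frac{16\ln N}\nu+2\,\mathrm EP'g_{\overline\phi}\le\frac{16\ln N+72}\nu.$$

By Lemma 2.1, $\mathrm EP|\ell_{\widehat\phi}-\ell_{w^*}|^q\le\epsilon^q$, where we define $\epsilon^q=10D(16\ln N+72)/\nu$.

On the third part, use the hints $\xi=\ell_{\widehat\phi}$ and choose $\sigma$ as in Theorem 4.3, with $\nu$ in place of $n$. Apply (8) conditionally on the first two parts and then average. The resulting bound is

$$K\left(\frac d{n^2}+d\left(\frac{D\ln N}{dn^2}\right)^{2/(2+q)}\right).$$

The second term dominates the first because $D\ln N\ge d$. ∎

### 4.3 Privileged ERM

Privileged ERM attains the same exponent without knowing $q$ or $D$.

**Theorem 4.5** *Let $\Phi$ be $(q,D)$-good, and let $\{\ell_\phi:\phi\in\Phi\}$ have VC-dimension at most $V$, where $V\ge1$. For $n\ge2$ put $B=(d+V)\ln n/n$. Every solution $(\widehat w,\widehat\phi)$ of (1) satisfies*

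$$\mathrm E\,\mathcal E(\widehat w)\le K(DB^2)^{2/(2+q)}.$$

**Proof** We may assume $B\le1$. Note that $B\ge1/n$. By (4), $\mathcal H$ has an $n^{-2}$-net of size at most $(4n^2)^d$. At each net point $w$, apply Bernstein's inequality to $f_w$, and apply Theorem 3.3 to the classes $\{[\ell_w-\ell_\phi]_+\}_\phi$ and $\{[\ell_\phi-\ell_w]_+\}_\phi$. A union bound and the Lipschitz property show that, with probability at least $1-n^{-2}$, all $w$ and $\phi$ satisfy

$$(P-P_n)f_w\le K\left(\sqrt{B\,Pf_w^2}+B\|w-w^*\|+B^2\right),\tag{9}$$

$$Pm_{w,\phi}\le2P_nm_{w,\phi}+KB.\tag{10}$$

Assume this event, and let $f,m,g,\mathcal E$ refer to $(\widehat w,\widehat\phi)$. Comparison with $(w^*,\overline\phi)$ gives $P_ng\le0$, that is,

$$\mathcal E+P_nm\le(P-P_n)f.\tag{11}$$

By (4) and (9), the right side is at most $\mathcal E/2+KB$. Hence $\mathcal E$ and $P_nm$ are at most $KB$, and (10) gives $Pg\le KB$. So far this is a bound of the type proved in [11].

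We now use it to improve the variance in (9). By (4) and Lemma 2.1,

$$Pf^2\le(2\mathcal E)^{(2-q)/2}P|f|^q\le KDB\,\mathcal E^{(2-q)/2}.$$

Substituting into (9) and (11) gives

$$\mathcal E\le K\left(B\sqrt D\,\mathcal E^{(2-q)/4}+B\sqrt{\mathcal E}+B^2\right).$$

Whichever term is largest, $\mathcal E\le K(DB^2)^{2/(2+q)}$. The exceptional event adds at most $n^{-2}\le B^2$ to the expectation. ∎

## 5 When no learner can be faster

We use one family of distributions, with the loss (3), for both minimax lower bounds. Assume for now that $d\le n$. Choose an integer $k\ge1$ and numbers

$$\frac1{4n}\le u\le\frac1{2d},\qquad0<\gamma\le\frac12,\qquad0\le\pi\le\min\left\{\frac1{2d},\frac k{4n}\right\}.$$

Put $\theta=(4nu)^{-1/2}\le1$ and $\delta=u\gamma\theta=\frac\gamma2\sqrt{u/n}$.

The distributions are indexed by $s\in\{\pm1\}^d$ and $b=(b_1,\dots,b_d)\in(\mathbb F_2^k)^d$. For each $j\le d$ there are two kinds of examples.

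- With probability $u$, the example is a *$j$-signal*. It has $x=\gamma e_j$, and $y=s_j$ with probability $(1+\theta)/2$.
- With probability $\pi$, the example is a *$j$-check*. It has $x=0$, $y=1$ and a tag $(j,a,v)$, where $a$ is uniform in $\mathbb F_2^k$ and $v=s_j(-1)^{a\cdot b_j}$.

All remaining examples have $x=0$, $y=1$ and no tag. Since $P(yx)=\delta s\in\mathcal H$, we have

$$w^*=\delta s,\qquad\mathcal E(w)=\tfrac12\|w-\delta s\|^2.$$

The checks will make the correcting space good, because they expose every wrong value of $s$ in expectation. The next lemma shows that a training set contains too few of them to reveal $s$.

**Lemma 5.1** *For every learner, even one that sees the tags, there is $(s,b)$ for which the expected excess risk is at least $d\gamma^2u/(96n)$.*

**Proof** Draw $(s,b)$ uniformly. Fix $j$ and condition on all $(s_i,b_i)$ with $i\ne j$. Let $Q_\pm$ be the law of the training set given $s_j=\pm1$, averaged over $b_j$. Let $Q_\pm^\circ$ be the same laws after the signs $v$ of the $j$-checks are erased.

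The laws $Q_\pm^\circ$ are products. The Hellinger affinity of each factor is

$$1-u+u\sqrt{1-\theta^2}\ge1-u\theta^2=1-\frac1{4n}.$$

The total affinity is therefore at least $3/4$, and the total variation distance is at most $\sqrt{1-9/16}<2/3$.

By a union bound over nonempty sets of examples, the vectors $a$ of the $j$-checks are linearly dependent with probability at most

$$2^{-k}\big((1+\pi)^n-1\big)\le2^{-k}(e^{k/4}-1)\le2^{-k/2}-2^{-k}\le\tfrac14.$$

When they are linearly independent, the erased signs are independent and uniform under both $Q_+$ and $Q_-$. Hence

$$\int\min(dQ_+,dQ_-)\ge\tfrac13-\tfrac14=\tfrac1{12}.$$

Since $\frac12(t-\delta)^2+\frac12(t+\delta)^2\ge\delta^2$ for all $t$, the output $\widehat w$ satisfies $\mathrm E(\widehat w_j-\delta s_j)^2\ge\delta^2/12$. Summing over $j$ gives an average excess risk of at least $d\delta^2/24=d\gamma^2u/(96n)$. ∎

**Theorem 5.2** *Consider the loss (3). For all $n,d\ge1$, $p\in[1,\infty]$ and $\epsilon\ge0$, every learner has expected excess risk at least $r_\epsilon/K$ on some distribution with $\|\xi-\ell_{w^*}\|_{L_p(P)}\le\epsilon$.*

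**Proof** We take $\pi=0$. Each hint below is a function of $x$ that does not depend on $s$, so Lemma 5.1 applies.

First let $u=1/(4n)$ and $\gamma=1/2$. Then $\theta=1$, and the hint

$$\xi=\tfrac12+\tfrac12d\delta^2-\gamma\delta\,\mathbf 1[x\ne0]$$

equals $\ell_{w^*}$ almost surely. If $d>n$, we carry out this construction in the first $n$ coordinates. In both cases we obtain the lower bound

$$\frac{\min(d,n)}{1536\,n^2}.\tag{12}$$

This settles the cases $d>n$ and $\epsilon=0$. In the remaining cases use the constant hint $\xi=\frac12+\frac12d\delta^2$. Its absolute error is $\gamma\delta$ on signals and zero elsewhere.

If $p\ge2$, take $u=1/(2d)$ and $\gamma^2=\min\{1/4,\epsilon\sqrt{dn}\}$. Then $\gamma\delta=\gamma^2/\sqrt{8dn}\le\epsilon$. Lemma 5.1 gives $\gamma^2/(192n)$, which is of order $\min\{1/n,\epsilon\sqrt{d/n}\}$.

If $p=q<2$, take $\gamma=1/2$ and

$$u=\min\left\{\frac1{2d},\ n\left(\frac{\epsilon^q}{dn}\right)^{2/(2+q)}\right\}.$$

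If $u\ge1/(4n)$, then $P|\xi-\ell_{w^*}|^q\le du(u/n)^{q/2}\le\epsilon^q$, and Lemma 5.1 gives the lower bound $du/(384n)$. If $u<1/(4n)$, the same lower bound follows from (12).

For every $p$, the larger of (12) and the second bound is at least $r_\epsilon/K$. ∎

**Theorem 5.3** *Consider the loss (3). Let $N\ge4^d$, let $x^*\in[0,1]^N$, and let the losses $\ell_\phi$ be the $N$ coordinates of $x^*$. For all $n\ge1$, $q\in[1,2]$ and $D\ge24$, every learner has expected excess risk at least $r_\Phi/K$ on some distribution for which $\Phi$ is $(q,D)$-good.*

**Proof** If every coordinate of $x^*$ is the exact hint used for (12), then $g=2[f_w]_+\in[0,2]$, so $\Phi$ is $(q,2)$-good. Hence (12) holds here too, and we may assume $d\le n$. Set $\gamma=1/2$ and

$$k=\left\lfloor\frac{\log_2N}d\right\rfloor-1,\qquad\pi=\min\left\{\frac1{2d},\frac k{4n}\right\},\qquad u=\min\left\{\frac1{2d},\ n\left(\frac{Dk}{256n^2}\right)^{2/(2+q)}\right\}.$$

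Then $k\ge1$ and $k\ge(\log_2N)/(3d)$, so it suffices to prove the lower bound $du/(384n)$. If $u<1/(4n)$, this follows from (12). We therefore assume $u\ge1/(4n)$.

There are $2^{d(k+1)}\le N$ pairs $\phi=(s',b')$. Assign one to each coordinate of $x^*$, using every pair at least once. Say that an example *refutes* $\phi$ if it has a tag $(j,a,v)$ with $v\ne s_j'(-1)^{a\cdot b_j'}$. The teacher sets

$$x_\phi^*=\ell_{\delta s'}(z)+\tfrac14\,\mathbf 1[\text{the example refutes }\phi].$$

On checks, every $\ell_w$ lies in $[1/2,5/8]$, so $x^*\in[0,1]^N$. The vector $x^*$ is a function of $x$, $y$ and the tag, and this function does not depend on $(s,b)$. Lemma 5.1 therefore gives the required bound $du/(384n)$.

It remains to verify that $\Phi$ is $(q,D)$-good. The pair $\overline\phi=(s,b)$ is never refuted, so $\ell_{\overline\phi}=\ell_{w^*}$. Fix any $w$ and $\phi=(s',b')$. Let $M$ be the probability of refuting $\phi$, and let $J$ be the number of indices with $s_j'\ne s_j$.

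For such an index, a $j$-check refutes $\phi$ whenever $a\cdot(b_j+b_j')=0$. Thus $M\ge J\pi/2$. On a refuting example, $\ell_\phi\ge3/4$ and $\ell_w\le5/8$. Thus $Pg\ge Pm\ge M/8$.

Since $\delta\le1/4$ and $\delta\le\sqrt{u/n}$, our choice of $u$ gives

$$u\delta^q\le\min\left\{\frac1{8d},\frac{Dk}{256n}\right\}\le\frac{D\pi}{64}.$$

Let $\Delta=|\ell_\phi-\ell_{w^*}|$. It equals $\delta$ on the $j$-signals with $s'_j\ne s_j$, equals $1/4$ on refuting examples, and vanishes elsewhere. Therefore

$$P\Delta^q\le Ju\delta^q+\frac M4\le\left(\frac D{32}+\frac14\right)M\le\left(\frac D4+2\right)Pg.$$

Finally, $|g|\le\Delta+2m$, so

$$P|g|^q\le2P\Delta^q+8Pm\le(D/2+12)Pg\le D\cdot Pg.\qquad∎$$

These examples also satisfy the other assumptions of [11]. Their Assumption 1.2 follows from the existence of $\overline\phi$. Their Assumption 2.1 holds because $\Phi$ is finite and $P[\ell_w-\ell_\phi]_+\ge P\ell_{\overline\phi}-P\ell_\phi$ for all $w$.

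## 6 When Privileged ERM can be worse than the regular ERM

Let $\Phi=\{\overline\phi\}$, so that the teacher is perfect. The solutions of (1) then form the set

$$\mathcal S=\{w\in\mathcal H:\ f_w(z_i)\le0\text{ for all }i\le n\}.$$

The *OracleERM* of [11] returns an arbitrary point of $\mathcal S$.

**Theorem 6.1** *Let $d\le n$. Under Assumption 1.1,*

$$\mathrm E\max_{w\in\mathcal S}\mathcal E(w)\le Kd^{3/2}/n^2.$$

*For each such $d$ and $n$, there are a loss satisfying Assumption 1.1 and a distribution for which the left side is at least $d^{3/2}/(Kn^2)$.*

**Proof of the upper bound** We may assume $n\ge2$. Let $r=\max_{w\in\mathcal S}\|w-w^*\|$ and $r_0=\sqrt d/n$. By strong convexity, the midpoint $v$ between $w^*$ and a farthest point of $\mathcal S$ has $f_v(z_i)\le-r^2/8$ for all $i$.

Apply (7) with $n-1$ in place of $n$, exact hints and $\sigma=80/(n-1)$. Its left side is nonnegative, and $\psi(t)\le t/2$ for $t\le0$. Hence $0\le-\mathrm Er^2/16+d\sigma^2/2$, so

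$$\mathrm Er^2\le Kr_0^2.\tag{13}$$

For integers $i\ge1$ and $j\ge0$, put $\tau_{ij}=2^{j-i}r_0$. Fix a $(\tau_{ij}/2)$-net of $\{w\in\mathcal H:\|w-w^*\|\le2^jr_0\}$ of size at most $(1+2^{i+2})^d\le e^{3id}$. Let $T\ge0$ be the least number such that

$$nP(f_v>\tau_{ij}/2)\le3id+i+j+T$$

for all $i,j$ and all points $v$ of the corresponding net for which no training example has $f_v>\tau_{ij}/2$. A union bound gives $\Pr(T>t)\le\sum_{i,j}e^{-i-j-t}\le e^{-t}$.

Let $j\ge0$ be the least index with $\overline r:=2^jr_0\ge r$. Then $\overline r\le r_0+2r$ and $j\le\overline r/r_0$. For $w\in\mathcal S$, passing to the nearest net point gives $nP(f_w>\tau_{ij})\le3id+i+j+T$. Since $f_w\le\overline r$, we have $f_w\le\sum_{i\ge1}\tau_{ij}\mathbf 1[f_w>\tau_{ij}]$. Therefore

$$\mathcal E(w)\le\frac{K\overline r}n\left(d+\frac{\overline r}{r_0}+T\right).$$

By (13) and the Cauchy–Schwarz inequality, the right side has expectation at most $Kr_0d/n$. ∎

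**Proof of the lower bound** For $d=1$, use (12). Otherwise let $k=\lfloor d/2\rfloor$, and write $w=(w',w'')\in\mathbb R^k\times\mathbb R^{d-k}$ with $\|w\|\le1/2$.

There is a set $W\subset\mathbb R^{d-k}$ of at least $e^{k/8}$ unit vectors with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, a maximal such subset of $\{\pm k^{-1/2}\}^k$ has at least this size.

An example consists of a vector $x\in\mathbb R^k$ and an independent set $A\subseteq W$. For each $j\le k$ we have $x=e_j/4$ with probability $1/(4n)$, and otherwise $x=0$. The set $A$ contains each element of $W$ independently with probability $\pi=k/(16n)$. Put $\delta=1/(16n)$ and $t=\delta\sqrt{k/2}$, and define

$$\ell_w=\frac12-w'\cdot x+\frac12\|w\|^2+\frac14\max_{v\in A}\left[v\cdot w''-\frac t2\right]_+,$$

where an empty maximum is zero. This loss lies in $[0,1]$ and satisfies Assumption 1.1. The point $((\delta,\dots,\delta),0)$ minimizes the expectation of the first three terms and makes the last term vanish, so it is $w^*$.

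By Markov's inequality, with probability at least $1/2$, at most $k/2$ of the vectors $e_j/4$ occur in the training set. Each $v\in W$ is absent from all the sets $A_i$ with probability $(1-\pi)^n\ge e^{-k/8}$. Hence, independently, some $v$ is absent from all of them with probability at least $1-1/e$.

When both events occur, set $w_j'=\delta$ for the observed indices, $w_j'=0$ for the others, and $w''=tv$. Then $\|w\|\le\|w^*\|$. On every training example, the linear term is the same as for $w^*$ and the last term is zero. Thus $w\in\mathcal S$. On the other hand,

$$\mathcal E(w)\ge\pi t/8\ge d^{3/2}/(Kn^2).\qquad∎$$

For $n^{2/3}\ll d\ll n$ the three procedures have different worst-case rates. The learner of Section 4.1 has the rate $d/n^2\ll1/n$, the regular ERM has the rate $1/n$, and the worst solution of OracleERM has the rate $d^{3/2}/n^2\gg1/n$.

Inequality (13) also gives the convex hull bound mentioned in the introduction. Take $\ell_w=\frac12\|w-x\|^2$ with $\|w\|,\|x\|\le1/2$. The projection of the mean $w^*$ onto $\mathrm{conv}(x_1,\dots,x_n)$ belongs to $\mathcal S$. So the mean squared distance from the mean to the hull is at most $Kd/n^2$.

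## 7 Conclusions

For bounded, Lipschitz, strongly convex losses, privileged information can give rates faster than $1/n$. The optimal exponent is $1$ under the variance condition of [11], $4/3$ under its first-moment version, and $2$ when the teacher reveals the optimal losses. Privileged ERM attains these exponents, up to logarithms. With arbitrary tie-breaking, it does not attain the optimal dependence on the dimension.

Several questions remain. Our bounds for correcting spaces match up to constants when $\Phi$ is finite, $N\ge4^d$ and $D\ge24$. We have not determined the exact dependence on $N$ for smaller spaces, or the exact logarithmic factors for infinite ones. Our optimal learners are also given the quality of the teacher, and it would be useful to know the cost of adapting to it.
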